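\documentclass[]{article}

\usepackage{amssymb,amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\rexp}{\rho_{\mathrm{exp}}}
\newcommand{\rmix}{\rho_{\mathrm{mix}}}
\newcommand{\pf}[1]{\medskip\noindent\underline{#1}:\ }
\newcommand{\qed}{\hfill$\square$\medskip}

\begin{document}

\title{{\itshape Simulating labelled samples \\ from populations with undefined labels}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sample is drawn from $k$ populations, and the label of each observation is known only through a vector of probabilities. We ask how many labelled observations it is worth, for all statistical purposes at once. We find the exact rate at which one such sample can be turned into another, with other label probabilities, up to a vanishing error in total variation. The component densities are unknown, bounded above and below, and $s$-H\"older on $[0,1]^D$. The answer jumps at $s=D/2$. For $s\le D/2$, the best rate is reached by reallocating the observations without looking at them, and samples are ordered by degradation of their label channels. For $s>D/2$, the rate is an explicit eigenvalue, and samples are ordered by the less noisy order. In particular, a sample of size $n$ with no certain label yields a labelled sample of proportional size if and only if $s>D/2$. For $s<D/2$ the attainable sizes are exactly those that are $o(n^{2s/D})$.
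\end{abstract}

\noindent {\it Keywords}: Le Cam deficiency, less noisy order, missing labels, mixture-models.\\

\noindent {\it AMS Subject Classification}: 62B15, 62G20, 62D05.

\section{Introduction}

Almost every method for comparing populations needs the {\it label} of each observation, that is, the population it comes from. Surveys often record an auxiliary variable instead, and an aggregated table converts this variable into label probabilities. For instance, the age of a commuter may be known while the means of transport is not. The data then follow a mixture-model with known, varying mixing-weights.

Autin and Pouet \cite{AP12} studied the comparison of means in this setting through three procedures. The {\it Oracle} knows the labels and applies Welch's test. The {\it Expert} allocates labels from the weights alone and then acts as the Oracle would, with possibly disastrous results. Their {\it Mixing test} inverts the matrix $\Omega$ of weights and has the right asymptotic level. They measured its loss with respect to the Oracle by simulation, and proposed the smallest eigenvalue of $\Omega^\top\Omega$ as a predictor of this loss.

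Behind this comparison lies a question that does not depend on any particular test. Can the data be transformed into a sample that has the law of the Oracle's sample, and how large can that sample be? With such a transformation, every test, estimator or classifier designed for labelled data becomes available, with the same performance. We answer this question with the sharp constant. We also answer it when the target is any other stratified sample with uncertain labels.

There are two regimes, separated by the smoothness $s=D/2$ of the components. Up to the threshold, a randomized form of the Expert's allocation has the optimal rate, which is given by a linear program. Above it, a new procedure attains a rate given by a comparison of $k\times k$ information matrices. In that regime we also treat arbitrary matrices $\Omega$, however ill-conditioned, when the target is the Oracle. This gives the eigenvalue of \cite{AP12} a literal meaning. When the components are uniformly close to one another, it is the number of labelled observations of each population that the data are worth.

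Earlier work on this model deals with one task at a time. Minimax rates over Besov classes are given in \cite{AP11,AP14}, efficient or adaptive estimators in \cite{MW,MSD}, tests on moments in \cite{DM}, and an adaptive test on means in \cite{MS}. Risk bounds for learning from corrupted labels are given in \cite{RW}. Our criterion is Le Cam's deficiency \cite{LC}. The threshold $s=D/2$ is familiar from the theory of asymptotic equivalence; see Nussbaum \cite{Nu} and Brown and Zhang \cite{BZ} for $D=1$, and Rei\ss\ \cite{Re} for multivariate regression. For $D=1$ and finitely many strata, Nussbaum's theorem offers another starting point for our positive result. The construction below is direct and covers every dimension and every matrix $\Omega$. Related simulation problems are the Bernoulli factory \cite{KO} and sample amplification \cite{AGHSV}. To our knowledge, neither the rates found here nor their link with the channel orders of Blackwell \cite{Bl} and of K\"orner and Marton \cite{KM} were known.

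The construction borrows two ideas. The products $\prod_j(1+\ii t\cdot\xi_j)$ come from McLeish's central limit theorem \cite{McL}. Finding an exact signed kernel and then controlling its negative part is the strategy of Lou, Bresler and Pananjady \cite{LBP}. Our signed kernels are also close to the second quantization operators on Poisson space, whose exact positivity was studied by Surgailis \cite{Su}. The main technical step is to show that a strict inequality between information matrices makes their negative part exponentially small.

Section \ref{two} sets out the model and the problem. Section \ref{three} describes the two procedures and contains the main results. Section \ref{four} evaluates the rates for the weights used in \cite{AP12}, and Section \ref{five} concludes. The lemmas and propositions on which the theorems rest are proved in the appendix.

\section{Model description and comparison problem}\label{two}

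\subsection{Mixture-models with varying mixing-weights}

Fix integers $k,D\ge1$ and numbers $s>0$ and $0<c_-<1<c_+$. Let $\mathcal F$ be the set of probability densities on $[0,1]^D$ with values in $[c_-,c_+]$ and H\"older norm of order $s$ at most $L$. We take $L>1$ large enough for $\mathcal F$ to contain a density equal to $c_-$, and another equal to $c_+$, at the centre of the cube. The unknown parameter is $p=(p_1,\dots,p_k)\in\mathcal F^k$. By convexity, its value at the centre can be any point of
$$U=[c_-,c_+]^k .$$

A {\it mixing-weights operator} is a known matrix $\Omega$ whose rows $\omega_1,\dots,\omega_n$ are probability vectors in $\R^k$. We observe independent variables $X_1,\dots,X_n$, where $X_i$ has density $\omega_i\cdot p$. Their joint law is denoted by $P_{\Omega,p}$. Put
$$\Gamma=\Omega^\top\Omega,\qquad N=\lambda_{\min}(\Gamma),\qquad I_\Omega(u)=\sum_{i=1}^n\frac{\omega_i\omega_i^\top}{\omega_i\cdot u}.$$
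We call $I_\Omega(u)$ the {\it information matrix} at $u$. With $\preceq$ denoting the order of symmetric matrices,
\begin{equation}\label{sandwich}
\Gamma/c_+\preceq I_\Omega(u)\preceq\Gamma/c_-\qquad(u\in U).
\end{equation}

\subsection{Examples of designs}

\begin{definition}
A design $\mu$ is a finite list of probability vectors $v_a\in\R^k$, together with frequencies $\mu_a>0$ that sum to one. It has full rank if the $v_a$ span $\R^k$. For real $n>0$, $\mu[n]$ is the operator with $\lfloor n\mu_a\rfloor$ rows equal to $v_a$. We put $I_\mu(u)=\sum_a\mu_av_av_a^\top/(v_a\cdot u)$.
\end{definition}

The index $a$ is the {\it stratum}, such as an age group. The simulations of \cite{AP12} use the {\it symmetric design}, with rows $(\alpha,1-\alpha)$ and $(1-\alpha,\alpha)$ and equal frequencies. The {\it Oracle design} has as rows the basis vectors $e_1,\dots,e_k$, with equal frequencies. We write $\mathcal O_m$ for the operator that gives $m$ labelled observations from each population.

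\subsection{Comparison problem}

\begin{definition}
The deficiency of $\Omega$ with respect to $\Omega'$ is
$$\delta(\Omega,\Omega')=\inf_T\ \sup_{p\in\mathcal F^k}\mathrm{TV}\big(TP_{\Omega,p},P_{\Omega',p}\big)\in[0,1],$$
where $T$ ranges over Markov kernels and $\mathrm{TV}$ is the total variation distance.
\end{definition}

If the deficiency tends to $0$, any procedure that uses $\Omega'$ can be run on $\Omega$. For every loss with values in $[0,1]$, its risk changes by $o(1)$ uniformly in $p$. In a two-sample problem the kernel is applied to each sample separately.

Throughout, the source design $\mu$ has rows $v_a$, and the target design $\nu$ has rows $w_b$ and frequencies $\nu_b$. We look for the largest $\rho$ such that $\delta(\mu[n],\nu[\rho n])\to0$. The letters $c,C$ denote positive constants that do not depend on $p$ or on the sample size.

\section{Description of simulation procedures}\label{three}

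\subsection{Expert procedure: $\rexp$}

Let $\rexp$ be the largest $\rho\ge0$ for which there are numbers $q_{ab}\ge0$ with
\begin{equation}\label{LP}
\sum_bq_{ab}\le1\ \text{ for all }a,\qquad\sum_a\mu_aq_{ab}v_a=\rho\,\nu_bw_b\ \text{ for all }b.
\end{equation}
Suppose $\rexp>0$ and take an optimal $q$. To produce an observation of the target stratum $b$, draw $a$ with probability $\mu_aq_{ab}/(\rexp\nu_b)$ and take the next unused observation of stratum $a$. With unlimited strata, the outputs would be independent with densities $w_b\cdot p$. If $\rho<\rexp$, the law of large numbers shows that, with probability tending to one, producing $\nu[\rho n]$ exhausts no stratum of $\mu[n]$. Hence, for every $s$,
\begin{equation}\label{expert}
\delta(\mu[n],\nu[\rho n])\to0\qquad\text{if }\rho<\rexp.
\end{equation}
Like the Expert of \cite{AP12}, this procedure never looks at the values $X_i$. It can output a certain label only if it was given one.

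\subsection{Mixing procedure: $\rmix$}\label{mixing}

Define
$$\rmix=\max\big\{\rho\ge0:\ \rho\,I_\nu(u)\preceq I_\mu(u)\ \text{ for all }u\in U\big\}.$$
This number is positive whenever $\mu$ has full rank. The procedure that attains it applies to any operator $\Omega$ with $N$ large. Given rows $w_b$ and sizes $m_b>0$, it aims at independent Poisson processes with intensities $m_b\,w_b\cdot p$.

\medskip\noindent\underline{Notations}: Fix $\kappa\in(0,1)$ and divide $[0,1]^D$ into $d$ equal cubes $Q$. Let the vector $\phi_Q(x)$ list an orthonormal basis, in $L^2(Q)$, of the polynomials of degree less than $s$. It is set to zero outside $Q$. Let $r$ be $k$ times its length, and let $\bar p$ be the projection of $p$ on these piecewise polynomials. By scaling and Taylor's formula,
\begin{equation}\label{approx}
|\phi_Q|^2\le Cd,\qquad\|p-\bar p\|_\infty\le Cd^{-s/D},\qquad\textstyle\int\bar p_l=1 .
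\end{equation}
Let $\varphi$ be the standard Gaussian density on $\R^r$. For a finite family $\xi=(\xi_j)$ of vectors in $\R^r$, put
\begin{equation}\label{K}
K_\xi=\prod_j(1-\xi_j\cdot\nabla)\,\varphi,\quad\text{so that}\quad\int e^{\ii t\cdot z}K_\xi(z)\,dz=e^{-|t|^2/2}\prod_j(1+\ii t\cdot\xi_j).
\end{equation}
This is a signed density of mass one. For any signed measure $K$ of mass one, let $[K]$ be its positive part normalized to be a probability. In total variation norm,
\begin{equation}\label{pos}
\|K-[K]\|=2\|K^-\|.
\end{equation}

\noindent{\it Step 1: a pilot estimate.} Let $\tau=(1-\kappa)c_-/(2c_+)$. Set aside a subset of the rows whose Gram matrix $\Gamma_0$ satisfies $\tau\Gamma/2\preceq\Gamma_0\preceq2\tau\Gamma$. Let $u_Q$ be the point of $U$ nearest to
$$d\,\Gamma_0^{-1}\sum_{i\text{ set aside}}\omega_i\,{\bf1}\{X_i\in Q\},$$
and put $\hat p=u_Q$ on $Q$. This is the inversion of the weights used by the Mixing test. Let $J_Q$ be the information matrix of the remaining rows at $u_Q$.

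\medskip\noindent{\it Step 2: from the data to a Gaussian vector.} For each remaining row $i$, put
$$\xi_{iQ}=\sqrt\kappa\ \frac{J_Q^{-1/2}\omega_i}{\omega_i\cdot u_Q}\otimes\phi_Q(X_i)\in\R^r,\qquad\xi_i=(\xi_{iQ})_Q\in\R^{rd}.$$
Let $\hat\xi_i$ be the integral of $\xi_i$, as a function of $X_i$, against $\omega_i\cdot\hat p$. Let $K_Q$ be the signed density (\ref{K}) of the family $(\xi_{iQ})_i$. Draw independent vectors $V_Q\sim[K_Q]$, standard exponential variables $E_i$, and a standard Gaussian vector $G$ in $\R^{rd}$. With $V=(V_Q)_Q$, set
$$Z=(Z_Q)_Q=\sqrt\kappa\,\Big(V-\sum_i(E_i-1)\hat\xi_i\Big)+\sqrt{1-\kappa}\ G.$$

\noindent{\it Step 3: from the Gaussian vector to the target.} For a target stratum $b$ and $x\in Q$, put
$$g_Q(b,x)=\kappa^{-1}m_b\,(J_Q^{-1/2}w_b)\otimes\phi_Q(x).$$
For $\zeta\in\mathbb C^r$, let $\Pi_\zeta$ be the ``Poisson law with intensity $\zeta\cdot g_Q$''. This is the complex measure whose density at a configuration $(y_j)$, with respect to the Poisson process of unit intensity, is
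$$\exp\Big(\int(1-\zeta\cdot g_Q)\Big)\prod_j\zeta\cdot g_Q(y_j).$$
Independently in each cube, draw a configuration from $[\E_W\Pi_{Z_Q+\ii W}]$, where the expectation is over a standard Gaussian vector $W$ in $\R^r$. The output is the union of these configurations.

\subsection{Optimality of the procedures}

\begin{thm}\label{main}
Let $\mu$ be a design of full rank and let $\nu$ be any design. Put
$$\rho^*=\begin{cases}\rexp&\text{if }s\le D/2,\\ \rmix&\text{if }s>D/2.\end{cases}$$
\begin{itemize}
\item If $\rho<\rho^*$, then $\delta(\mu[n],\nu[\rho n])\to0$.
\item If $\rho>\rho^*$, then $\delta(\mu[n],\nu[\rho n])$ tends to $1$ when $s\ne D/2$, and has a positive lower limit when $s=D/2$.
\end{itemize}
\end{thm}

The next two theorems concern the Oracle. The first allows any weights. They need not repeat or converge, and $N/n$ may tend to zero at any speed.

\begin{thm}\label{oracle}
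Let $s>D/2$ and $\varepsilon\in(0,1)$. Consider any sequence of operators $\Omega$ with $N\to\infty$, and put
$$m^*(\Omega)=\min_{u\in U}\ \lambda_{\min}\big(\mathrm{diag}(u)^{1/2}\,I_\Omega(u)\,\mathrm{diag}(u)^{1/2}\big).$$
Then $\delta(\Omega,\mathcal O_m)\to0$ if $m\le(1-\varepsilon)m^*(\Omega)$, and $\delta(\Omega,\mathcal O_m)\to1$ if $m\ge(1+\varepsilon)m^*(\Omega)$.
\end{thm}

\begin{thm}\label{rough}
Let $s<D/2$. Let $\mu$ be a design of full rank in which some label $l$ is never certain, that is, $v_a\ne e_l$ for all $a$. Then $\delta(\mu[n],\mathcal O_m)\to0$ if and only if $m=o(n^{2s/D})$. Moreover $\delta(\mu[n],\mathcal O_m)\to1$ if $m/n^{2s/D}\to\infty$.
\end{thm}

\begin{rem}\label{eigen}
From (\ref{sandwich}) and the choice $u=(1,\dots,1)$ we get
$$(c_-/c_+)\,N\le m^*(\Omega)\le N.$$
Thus, for $s>D/2$, the smallest eigenvalue of $\Omega^\top\Omega$ always gives the order of the equivalent labelled sample size. It gives the exact constant in the limit $c_+/c_-\to1$.
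\end{rem}

The {\it label channel} of a design is $W_\mu(a|l)=\mu_av_{a,l}/\pi_l$, where $\pi=\sum_a\mu_av_a$ is the vector of label frequencies. It is the law of the stratum given the label. The channel $W_\nu$ is {\it degraded} from $W_\mu$ if $W_\nu=W_\mu q$ for a stochastic matrix $q$. The channel $W_\mu$ is {\it less noisy} than $W_\nu$ if $\mathrm{KL}(PW_\mu\|P'W_\mu)\ge\mathrm{KL}(PW_\nu\|P'W_\nu)$ for all laws $P,P'$ of the label.

\begin{cor}\label{orders}
Let $\mu$ have full rank, and let $\nu$ have the same label frequencies. Say that $\mu$ is as good as $\nu$ if $\delta(\mu[n],\nu[\rho n])\to0$ for all $\rho<1$ and all admissible $c_-,c_+,L$.
\begin{itemize}
\item For $s\le D/2$, this holds if and only if $W_\nu$ is degraded from $W_\mu$.
\item For $s>D/2$, this holds if and only if $W_\mu$ is less noisy than $W_\nu$.
\end{itemize}
\end{cor}

\pf{Proof of Theorems \ref{main} and \ref{oracle}}
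We begin with the positive statements for $s>D/2$. For Theorem \ref{main}, take $m_b=\rho'n\nu_b$ with $\rho<\rho'<\rmix$. For Theorem \ref{oracle}, take $w_b=e_b$ and $m_b=(1-\varepsilon/2)m^*(\Omega)$. In both cases every $m_b$ is of order $N$, and condition (\ref{dom}) of Proposition \ref{p-sim} holds for large $N$ if $\kappa$ is close to $1$.

Choose $d$ of order $N/\log^2N$. By Proposition \ref{p-sim}, the Mixing procedure yields independent Poisson processes with intensities $m_b\,w_b\cdot\bar p$, up to an error $o(1)$. With probability tending to one, each process has at least the required number of points. Put its points in random order and keep the first ones. This gives independent observations with densities $w_b\cdot\bar p$. By (\ref{approx}), the squared Hellinger distance between their joint law and the target is at most $CNd^{-2s/D}$. This tends to $0$ because $2s>D$.

The negative statements for $s>D/2$ follow from Proposition \ref{p-info} and the definitions of $\rmix$ and $m^*(\Omega)$.

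Now let $s\le D/2$. The positive statement is (\ref{expert}). Suppose $\rho>\rexp$. As $q$ ranges over the nonnegative arrays with $\sum_bq_{ab}\le1$, the families $(\sum_a\mu_aq_{ab}v_a)_b$ fill a compact convex set. This set does not contain $(\rho\nu_bw_b)_b$. By separation, there are vectors $y_b\in\R^k$ with
$$\sum_a\mu_a\max_b\,(y_b\cdot v_a)_+<\rho\sum_b\nu_b\,y_b\cdot w_b .$$
Proposition \ref{p-rough}, with $m=\rho n$, ends the proof. \qed

\pf{Proof of Theorem \ref{rough}}
Sufficiency is Proposition \ref{p-thin}. For the other statements, note that the deficiency is nondecreasing in $m$, so we may assume $m\le n$. Apply Proposition \ref{p-rough}, along a subsequence if needed, to the Oracle design with total size $km$. Take $y_l=e_l-(\max_av_{a,l})(1,\dots,1)$ and $y_b=0$ for $b\ne l$. Then $y_l\cdot v_a\le0$ for all $a$, while $y_l\cdot e_l>0$. \qed

\pf{Proof of Corollary \ref{orders}}
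For $\rho=1$, summing the equations in (\ref{LP}) forces $q$ to be stochastic, and they then read $W_\nu=W_\mu q$. This gives the first statement.

For the second, $\rmix\ge1$ for all $U$ means that $I_\nu(u)\preceq I_\mu(u)$ for all positive $u$. By homogeneity we may assume $\pi\cdot u=1$. Write a vector of $\R^k$ as $tu+y$ with $\pi\cdot y=0$. Since $I_\mu(u)u=\pi$, the quadratic form $I_\mu(u)$ takes the value $t^2+y^\top I_\mu(u)y$ at this vector, and likewise for $\nu$. Moreover
$$y^\top I_\mu(u)y=\chi^2(PW_\mu\|P'W_\mu)\qquad\text{for }P'_l=\pi_lu_l,\quad P_l=\pi_l(u_l+y_l).$$
So the condition says that $\chi^2(PW_\mu\|P'W_\mu)\ge\chi^2(PW_\nu\|P'W_\nu)$ for all $P$ and all positive $P'$, hence for all $P'$ by taking limits. By Theorem 1 of Makur and Polyanskiy \cite{MP}, this inequality for all $P,P'$ is equivalent to the less noisy order. \qed

\section{Numerical illustrations}\label{four}

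\subsection{Symmetric design versus Oracle}

Let $\mu$ be the symmetric design with $1/2<\alpha<1$, let $\nu$ be the Oracle design, and put $R=c_+/c_-$. Here $\rexp=0$. The matrix $I_\nu(u)^{-1}I_\mu(u)$ has the eigenvector $u$ with eigenvalue $1$, so its other eigenvalue is its determinant. Minimizing over $U$ gives
$$\rmix=\frac{(2\alpha-1)^2R}{(2\alpha-1)^2R+\alpha(1-\alpha)(1+R)^2}.$$
Table \ref{tab} lists some values. The first column is the prediction of the smallest eigenvalue. The rate tends to $0$ as $R\to\infty$, so a bound on the likelihood ratios is needed for a positive rate.

\begin{table}[h]
\caption{\label{tab}Labelled observations obtained per observation, when $s>D/2$}
\centering
\begin{tabular}{|c|c|c|c|c|}\hline
$\alpha$ & $R\to1$ & $R=2$ & $R=5$ & $R=10$\\ \hline\hline
$0.60$ & $0.040$ & $0.036$ & $0.023$ & $0.014$\\
$0.75$ & $0.250$ & $0.229$ & $0.156$ & $0.099$\\
$0.90$ & $0.640$ & $0.612$ & $0.497$ & $0.370$\\ \hline
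\end{tabular}
\end{table}

The Oracle test of \cite{AP12} uses the observations of one label only. For the target with the single row $e_1$,
$$\rmix=\min_{u\in U}\frac{u_1}{(I_\mu(u)^{-1})_{11}}=\frac{(2\alpha-1)^2}{2\big(1+(R-3)\alpha(1-\alpha)\big)}.$$
For $\alpha=0.9$ and $R=2$, about $0.35\,n$ observations of the first population can be simulated. The Oracle has $0.5\,n$.

\subsection{Partial labelling versus symmetric design}

Now let the target be the symmetric design. In the source, a fraction $\lambda>0$ of the observations is labelled, in equal numbers for the two populations, and the others have weights $(1/2,1/2)$. Relative to the Oracle design, $I_\mu(u)$ has eigenvalues $1$ and $\lambda$, with the same eigenvectors as above. Also $(\alpha,1-\alpha)=(2\alpha-1)e_1+2(1-\alpha)(1/2,1/2)$. It follows that
$$\rexp=\min\Big\{1,\frac{\lambda}{2\alpha-1}\Big\},\qquad\rmix=\min\Big\{1,\frac{\lambda}{(2\alpha-1)^2}\Big\}.$$
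Consider an expert who labels the whole sample and is right $60\%$ of the time. To do as well in every problem, one must label $20\%$ of the sample exactly if $s\le D/2$, but only $4\%$ if $s>D/2$.

\section{Conclusion}\label{five}

The loss due to undefined labels can be computed in advance from the mixing-weights, and one number covers all decision problems. A given test may lose less, but Theorem \ref{main} shows that no better rate is valid for all problems.

The results are asymptotic, and the procedure has not been tuned for practical use. They assume densities bounded above and below, so they do not cover the Gaussian components simulated in \cite{AP12}. Two boundary cases remain open. One is $\rho=\rho^*$. The other is the analogue of Theorem \ref{rough} at $s=D/2$, where our propositions show that $m=o(n/\log n)$ is sufficient and that $m=o(n)$ is necessary.

\section{Appendix}

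The first lemma is the key to the Mixing procedure. It serves in both Step 2 and Step 3.

\begin{lem}\label{l-key}
Fix $r$ and $\kappa_0\in(0,1)$. There are $c,C>0$ such that, for every $\Delta\in(0,c]$, there is a function $B$ on the finite families of vectors of norm at most $\Delta$ in $\R^r$ with the following properties.
\begin{enumerate}
\item $\|K_\xi^-\|\le B(\xi)$.
\item Adding a vector to $\xi$ does not decrease $B(\xi)$, and adding $0$ does not change it.
\item Suppose that $\xi$ consists of independent vectors, or of the points of a Poisson process, and that $\E\sum_j\xi_j\xi_j^\top\preceq\kappa_0\Id$. Then $\E B(\xi)\le Ce^{-c/\Delta^2}$.
\end{enumerate}
\end{lem}

\pf{Proof}
Choose $\kappa_1\in(\kappa_0,1)$ and $\eta\in(0,1/2)$ such that $\kappa_2=\kappa_1(1-\eta)^{-2}<1$. Put $\gamma=(1-\kappa_2)\eta/2$ and $S=\sum_j\xi_j$, and assume $\Delta\le\gamma$. Fourier inversion and Cauchy's theorem give, for every $y\in\R^r$,
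\begin{equation}\label{shift}
K_\xi(z)=(2\pi)^{-r}\int e^{\zeta\cdot\zeta/2-\zeta\cdot z}\prod_j(1+\zeta\cdot\xi_j)\,dt,\qquad\zeta=y+\ii t .
\end{equation}
For $|y|\le\eta/\Delta$, put $\tilde\xi_j=\xi_j/(1+y\cdot\xi_j)$ and $\Psi(y)=|y|^2/2+\sum_j\log(1+y\cdot\xi_j)$. Then (\ref{shift}) becomes
\begin{equation}\label{saddle}
K_\xi(z)=(2\pi)^{-r}e^{\Psi(y)-y\cdot z}\int e^{-|t|^2/2-\ii t\cdot(z-y)}\prod_j(1+\ii t\cdot\tilde\xi_j)\,dt .
\end{equation}

{\it Tails.} Since $\Psi(y)\le|y|^2/2+y\cdot S$, we have $|K_\xi(z)|\le A(\xi)\,e^{|y|^2/2-y\cdot(z-S)}$, where
$$A(\xi)=\int e^{-|t|^2/2}\prod_j\big(1+(1-\eta)^{-2}(t\cdot\xi_j)^2\big)^{1/2}dt .$$
Take $y$ in the direction of $z-S$, first of length $1$ and then of length $\gamma/\Delta$. This gives
\begin{equation}\label{tails}
\|K_\xi\|\le CA(\xi),\qquad\int_{|z-S|>\gamma/\Delta}|K_\xi|\le CA(\xi)\,e^{-\gamma^2/(4\Delta^2)}.
\end{equation}

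{\it Positivity.} Call $\xi$ good if $\sum_j\xi_j\xi_j^\top\preceq\kappa_1\Id$. Let $\xi$ be good and $|z-S|\le\gamma/\Delta$. On the ball $|y|\le\eta/\Delta$, the Hessian of $\Psi$ is $\Id-\sum_j\tilde\xi_j\tilde\xi_j^\top\succeq(1-\kappa_2)\Id$. Also $\nabla\Psi(0)=S$. So $\Psi(y)-y\cdot z$ has a positive radial derivative on the boundary of the ball, and therefore an interior minimum.

At this minimum $z-y=\sum_j\tilde\xi_j$. The integrand in (\ref{saddle}) then has modulus between $e^{-|t|^2/2}$ and $e^{-(1-\kappa_2)|t|^2/2}$. Its argument is $\sum_j(\arctan(t\cdot\tilde\xi_j)-t\cdot\tilde\xi_j)$, which is at most $\frac13\sum_j|t\cdot\tilde\xi_j|^3\le\Delta|t|^3$ in absolute value. Since $\cos x\ge1-|x|$, the integral is at least
$$\int e^{-|t|^2/2}dt-\Delta\int|t|^3e^{-(1-\kappa_2)|t|^2/2}dt .$$
This is positive for small $\Delta$. Hence $K_\xi(z)>0$.

{\it Conclusion.} By (\ref{tails}), properties 1 and 2 hold for
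$$B(\xi)=CA(\xi)\big(e^{-\gamma^2/(4\Delta^2)}+{\bf1}\{\xi\text{ is not good}\}\big).$$
In both cases of property 3, $\E\prod_j(1+f(\xi_j))\le\exp\E\sum_jf(\xi_j)$ for $f\ge0$. Minkowski's inequality then gives
$$(\E A(\xi)^2)^{1/2}\le\int e^{-(1-\kappa_2)|t|^2/2}dt\le C.$$
Each entry of $\sum_j\xi_j\xi_j^\top$ is a sum of terms bounded by $\Delta^2$, and has variance at most $\Delta^2$. Bernstein's inequality, which also holds for Poisson sums, shows that $\xi$ fails to be good with probability at most $Ce^{-c/\Delta^2}$. Property 3 follows by the Cauchy--Schwarz inequality. \qed

\begin{lem}\label{l-poi}
Let $g$ be a bounded $\R^r$-valued function on a finite measure space, and define $\Pi_\zeta$ from $g$ as in Step 3. Let $\theta\in\R^r$ satisfy
$$\theta\cdot g>0,\qquad\frac{|g|}{\theta\cdot g}\le\Delta\le c,\qquad\int\frac{gg^\top}{\theta\cdot g}\preceq\kappa_0\Id .$$
If $Z\sim\mathcal N(\theta,\Id)$, the law of a draw from $[\E_W\Pi_{Z+\ii W}]$ is within $Ce^{-c/\Delta^2}$ of the Poisson law $\Pi_\theta$.
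\end{lem}

\pf{Proof}
The measure $\Pi_\zeta$ has mass one and norm at most exponential in $|\zeta|$. Since $W$ is symmetric, $\E_W\Pi_{z+\ii W}$ is a real signed measure of mass one. For a configuration $(y_j)$, put $\xi_j=g(y_j)/(\theta\cdot g(y_j))$, and let $\bar g=\int g$. The density of $\Pi_{\theta+\zeta}$ with respect to $\Pi_\theta$ is $e^{-\zeta\cdot\bar g}\prod_j(1+\zeta\cdot\xi_j)$. Formula (\ref{shift}), with $y=x$ and $z=x+\bar g$, therefore reads
$$\frac{d\,\E_W\Pi_{\theta+x+\ii W}}{d\,\Pi_\theta}=\frac{K_\xi(x+\bar g)}{\varphi(x)}\qquad(x\in\R^r).$$
Integrate against $\varphi(x)\,dx$, the law of $Z-\theta$. The signed measure $\E_W\Pi_{Z+\ii W}$ has mean exactly $\Pi_\theta$. The mean mass of its negative part is the mean of $\|K_\xi^-\|$ under $\Pi_\theta$. We conclude by (\ref{pos}) and Lemma \ref{l-key}. \qed

The next lemma is a standard negative dependence property.

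\begin{lem}\label{l-neg}
Let $X_1,\dots,X_n$ be independent. For each cube $Q$, let $F_Q\ge0$ be a nondecreasing function of the set $\{(i,X_i):X_i\in Q\}$. Then $\E\prod_QF_Q\le\prod_Q\E F_Q$.
\end{lem}

\pf{Proof}
Fix all the variables except $X_i$. Then $F_Q=F_Q^0+f_Q(X_i)$, where $F_Q^0\ge0$, and $f_Q\ge0$ vanishes outside $Q$. Products of two different $f_Q$ vanish, so the mean of $\prod_QF_Q$ is at most $\prod_Q(F_Q^0+\E f_Q(X_i))$. This is the mean obtained when each cube uses its own independent copy of $X_i$. Make this replacement for $i=1,\dots,n$ in turn. \qed

\begin{prop}\label{p-sim}
Fix $\kappa\in(0,1)$ and a finite list of rows $w_b$. Consider a sequence of operators $\Omega$ with $N\to\infty$, and sizes $m_b>0$ such that
\begin{equation}\label{dom}
I'(u):=\sum_bm_b\frac{w_bw_b^\top}{w_b\cdot u}\preceq\kappa^4I_\Omega(u)\qquad(u\in U).
\end{equation}
Suppose that $d\to\infty$ and $d\log N=o(N)$. Then, uniformly in $p$, the output of the Mixing procedure is within $o(1)$ in total variation of independent Poisson processes with intensities $m_b\,w_b\cdot\bar p$.
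\end{prop}

\pf{Proof}
{\it Step 1.} If each row is set aside independently with probability $\tau$, then in Frobenius norm
$$\E\|\Gamma^{-1/2}\Gamma_0\Gamma^{-1/2}-\tau\Id\|^2\le\sum_i(\omega_i^\top\Gamma^{-1}\omega_i)^2\le k/N.$$
So a suitable subset exists for large $N$. By (\ref{sandwich}), its information matrix is at most $2\tau\Gamma/c_-\preceq(1-\kappa)I_\Omega(u)$. Thus
\begin{equation}\label{J}
J_Q\succeq\kappa I_\Omega(u_Q)\succeq\kappa\Gamma/c_+ .
\end{equation}
The sum that defines $u_Q$ has mean $d\int_Qp$. Its terms are bounded by $Cd/N$, and their total variance is at most $Cd\,\mathrm{tr}\,\Gamma_0^{-1}\le Cd/N$. By Bernstein's inequality, for $\eta\le1$, one of these $d$ sums deviates by more than $\eta$ with probability at most $Cde^{-c\eta^2N/d}$. The oscillation of $p$ on a cube is at most $Cd^{-\min(s,1)/D}$. Hence, for some sequence $\eta_N\to0$, we have $\|\hat p-p\|_\infty\le\eta_N$ with probability tending to one. From now on we condition on such a pilot.

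{\it Step 2.} By (\ref{approx}) and (\ref{J}), $|\xi_{iQ}|^2\le Cd/N$. Since $\omega_i\cdot p\le(1+C\eta_N)\,\omega_i\cdot u_Q$ on $Q$,
$$\E\sum_i\xi_{iQ}\xi_{iQ}^\top\preceq\kappa(1+C\eta_N)\Id .$$
So Lemma \ref{l-key} applies in each cube, with $\kappa_0=(1+\kappa)/2$. Let $B_Q$ be the bound that it provides. By (\ref{pos}) and Lemma \ref{l-neg},
$$\E\Big\|\bigotimes_QK_Q-\bigotimes_Q[K_Q]\Big\|\le\E\prod_Q(1+2B_Q)-1\le(1+Ce^{-cN/d})^d-1\to0 .$$
The law of $V$ is therefore within $o(1)$ of the signed measure $\E\bigotimes_QK_Q$.

Each $X_i$ lies in a single cube, so $\prod_Q(1+\ii t_Q\cdot\xi_{iQ})=1+\ii t\cdot\xi_i$. Put $\bar\xi_i=\E\xi_i$. By (\ref{K}) and independence, this signed measure has Fourier transform
$$e^{-|t|^2/2}\prod_i(1+\ii t\cdot\bar\xi_i).$$
The vector $-(E_i-1)\bar\xi_i$ has characteristic function $e^{\ii t\cdot\bar\xi_i}/(1+\ii t\cdot\bar\xi_i)$, and the denominators cancel the product above. Hence, if $\hat\xi_i$ were replaced by $\bar\xi_i$, the law of $Z$ would be within $o(1)$ of $\mathcal N(\theta,\Id)$, where
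$$\theta_Q=\sqrt\kappa\sum_i\bar\xi_{iQ}=\kappa\int(J_Q^{1/2}p)\otimes\phi_Q .$$
Because of the Gaussian term $\sqrt{1-\kappa}\,G$, this replacement changes the law of $Z$ by at most
$$C\,\E\Big|\sum_i(E_i-1)(\hat\xi_i-\bar\xi_i)\Big|\le C\Big(\sum_i|\hat\xi_i-\bar\xi_i|^2\Big)^{1/2}.$$
By (\ref{J}) and Bessel's inequality, $|\hat\xi_i-\bar\xi_i|^2\le C\,\omega_i^\top\Gamma^{-1}\omega_i\,\|\hat p-p\|_2^2$. The sum over $i$ is at most $Ck\eta_N^2$. So the law of $Z$ is within $o(1)$ of $\mathcal N(\theta,\Id)$.

{\it Step 3.} We may now assume that the $Z_Q$ are independent with laws $\mathcal N(\theta_Q,\Id)$. On $Q$ we have $\theta_Q\cdot g_Q(b,x)=m_b\,w_b\cdot\bar p(x)$, and $\bar p=u_Q+o(1)$. By (\ref{approx}) and (\ref{J}), $|g_Q|^2/(\theta_Q\cdot g_Q)^2\le Cd/N$. By (\ref{dom}) and (\ref{J}),
$$\int\frac{g_Qg_Q^\top}{\theta_Q\cdot g_Q}=\kappa^{-2}\int_Q\big(J_Q^{-1/2}I'(\bar p)J_Q^{-1/2}\big)\otimes\phi_Q\phi_Q^\top\preceq(\kappa+o(1))\Id .$$
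Lemma \ref{l-poi} applies in each cube. The sum of the errors is at most $Cde^{-cN/d}$, which tends to $0$. \qed

\begin{prop}\label{p-info}
Fix $\varepsilon>0$ and consider sequences of operators $\Omega,\Omega'$, with $N=\lambda_{\min}(\Omega^\top\Omega)\to\infty$. Suppose that for each term there are $u\in U$ and $y\ne0$ with $y^\top I_{\Omega'}(u)y\ge(1+\varepsilon)\,y^\top I_\Omega(u)y$. Then $\delta(\Omega,\Omega')\to1$.
\end{prop}

\pf{Proof}
We may pass to subsequences and assume that $u$ converges. Normalize $y$ so that $y^\top I_{\Omega'}(u)y=1$. Then $|y|^2\le c_+/N\to0$.

Take an element of $\mathcal F^k$ whose value at the centre is the limit of $u$, and move it slightly towards the uniform densities. The resulting $p^0$ satisfies all the inequalities defining $\mathcal F$ strictly. Multiplying the coordinates of $u$ by factors close to $1$ multiplies every form $y^\top I_\Omega(u)y$ by a factor close to $1$. So we can choose $p^0$, a small cube and constants $0<\beta<\beta'$ such that, eventually,
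$$y^\top I_\Omega(p^0(x))\,y\le\beta<\beta'\le y^\top I_{\Omega'}(p^0(x))\,y\le C\qquad\text{on that cube}.$$

Fix an integer $M$. Take smooth functions $\psi_1,\dots,\psi_M$ with disjoint supports in that cube, with $\int\psi_j=0$ and $\int\psi_j^2=1$. For $\sigma\in\{\pm1\}^M$, the parameter $p^\sigma=p^0+y\sum_j\sigma_j\psi_j$ eventually lies in $\mathcal F^k$. Its likelihood ratio with respect to $p^0$ is $\prod_i(1+\sum_j\sigma_j\zeta_{ij})$, where
$$\zeta_{ij}=\frac{(\omega_i\cdot y)\,\psi_j(X_i)}{\omega_i\cdot p^0(X_i)}.$$
These variables are centred and tend to $0$ uniformly. They satisfy $\zeta_{ij}\zeta_{ij'}=0$ for $j\ne j'$, and $\sum_i\E\zeta_{ij}^2=\int y^\top I_\Omega(p^0)y\,\psi_j^2$. Expand the logarithm and apply Lindeberg's theorem. Along a subsequence, this finite experiment converges to the observation of independent variables $\mathcal N(\sqrt{\beta_j}\,\sigma_j,1)$, with $\beta_j\le\beta$. The same holds for $\Omega'$, with $\beta_j\ge\beta'$. Bayes risks converge accordingly \cite{LC}.

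Give $\sigma$ the uniform prior and ask for a guess of $\sigma$. The loss is $1$ if the proportion of wrong signs exceeds the midpoint of $\Phi(-\sqrt{\beta'})$ and $\Phi(-\sqrt\beta)$, and $0$ otherwise. Here $\Phi$ is the Gaussian distribution function. In the limit experiments the signs are independent given the data, so guessing the observed signs is optimal. By Hoeffding's inequality, the limiting Bayes risk is at least $1-e^{-cM}$ for $\Omega$ and at most $e^{-cM}$ for $\Omega'$. The deficiency is at least the difference of the Bayes risks, and $M$ is arbitrary. \qed

\begin{prop}\label{p-rough}
Let $\mu,\nu$ be designs and $m=O(n)$. Suppose that there are fixed vectors $y_b$ and a fixed $\gamma>0$ such that, with $H_a=\max_b(y_b\cdot v_a)_+$ and $\beta=\sum_b\nu_b\,y_b\cdot w_b$,
$$\frac nm\sum_a\mu_aH_a\le\beta-\gamma .$$
If $\liminf mn^{-2s/D}>0$, then $\liminf\delta(\mu[n],\nu[m])>0$. If $mn^{-2s/D}\to\infty$, then $\delta(\mu[n],\nu[m])\to1$.
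\end{prop}

\pf{Proof}
{\it The prior.} Fix a small $\eta>0$. In this proof the constants $C$ do not depend on $\eta$. Let $d$ be the least $D$-th power of an integer with $d\ge n/\eta$. Let $\psi$ be smooth and compactly supported in $(0,1)^D$, with $0\le\psi\le1$ and $\int\psi\ge1-\eta$. Let $\psi_Q$ be its rescaled copy on the cube $Q$. Draw independent uniform vectors $\sigma_Q\in\{\pm1\}^k$, and put
$$\tilde p=(1,\dots,1)+h\sum_Q\sigma_Q\psi_Q,\qquad h=c_\eta d^{-s/D},\qquad p_l=\tilde p_l\Big/\!\int\tilde p_l .$$
If $c_\eta$ is small enough, then $p\in\mathcal F^k$ for large $n$.

Let $\mathsf X$ consist of independent Poisson processes with intensities $(1+\eta)n\mu_a\,v_a\cdot\tilde p$. Let $\mathsf Y$ consist of independent Poisson processes with intensities $(1-\eta)m\nu_b\,w_b\cdot\tilde p$. Replacing $\tilde p$ by $p$ changes their laws by a squared Hellinger distance whose prior mean is at most $Cnh^2/d\to0$. After this replacement, $\mu[n]$ can be extracted from $\mathsf X$, and $\mathsf Y$ from $\nu[m]$, with probability tending to one. So there is a configuration $\hat{\mathsf Y}$, simulated from $\mathsf X$, such that the laws of $(\sigma,\hat{\mathsf Y})$ and $(\sigma,\mathsf Y)$ are at total variation distance
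$$\delta'\le\delta(\mu[n],\nu[m])+o(1).$$

{\it The posterior.} Given $\mathsf X$, the $\sigma_Q$ are independent. Let $n_Q$ be the number of points in $Q$. The likelihood of $\sigma_Q$ is proportional to $\exp(h\,z_Q\cdot\sigma_Q+O(h^2n_Q))$, where
$$z_Q=\sum_{(a,x)\in\mathsf X}\psi_Q(x)\,v_a-\frac{(1+\eta)n}{d}\Big(\int\psi\Big)\sum_a\mu_av_a .$$
The last term has norm at most $C\eta$. It follows that
\begin{equation}\label{post}
\E[\sigma_Q\,|\,\mathsf X]=h\,z_Q+O\big(h^2(1+n_Q)^2\big).
\end{equation}
The same holds given $\mathsf Y$, with the corresponding vectors $z'_Q$.

{\it A score.} Given a target configuration, put $t_Q=y_b$ if $Q$ contains exactly one point and this point is of stratum $b$. Put $t_Q=0$ otherwise. If the configuration has more than $2m$ points, set all the $t_Q$ to zero. Let $S$ and $S'$ be the values of
$$\frac1{hm}\sum_Qt_Q\cdot\sigma_Q$$
computed from $\hat{\mathsf Y}$ and from $\mathsf Y$ respectively.

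At most $2m$ of the $t_Q$ are nonzero, and $\hat{\mathsf Y}$ is independent of $\sigma$ given $\mathsf X$. Hence, given $\mathsf X$ and $\hat{\mathsf Y}$, the variance of $S$ is at most $C/(h^2m)$. Moreover $\E\max_Q(1+n_Q)^4=O(\log^4n)$, while $h$ decreases like a power of $n$. By (\ref{post}), the conditional mean of $S$ is thus $m^{-1}\sum_Qt_Q\cdot z_Q$, up to a term that tends to $0$ in $L^2$. Whatever the simulation,
$$\frac1m\sum_Qt_Q\cdot z_Q\le\frac1m\sum_{(a,x)\in\mathsf X}H_a+C\eta .$$
Given $\sigma$, the first term on the right has mean at most $\beta-\gamma+C\eta$ and variance $O(1/m)$.

Argue in the same way for $S'$, conditioning on $\mathsf Y$. The event that $\mathsf Y$ has more than $2m$ points is negligible. Outside it, $m^{-1}\sum_Qt_Q\cdot z'_Q$ is within $C\eta$ of $m^{-1}\sum\psi_Q(x)\,y_b\cdot w_b$, where the sum runs over the points $(b,x)$ that are alone in their cube $Q$. Since $m/d\le C\eta$, this quantity has mean at least $\beta-C\eta$. Since the cubes are independent, its variance is $O(1/m)$.

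Choose $\eta$ small enough. We have shown that
$$S\le\beta-\tfrac34\gamma+R,\qquad S'\ge\beta-\tfrac14\gamma+R',$$
where $R$ and $R'$ have means tending to $0$ and second moments at most $C/(h^2m)+o(1)$. Couple the two experiments so that $S=S'$ with probability at least $1-\delta'$. On that event $R-R'\ge\gamma/2$. The Cauchy--Schwarz inequality on the complement gives
$$\frac\gamma2\,(1-\delta')\le C\sqrt{\frac{\delta'}{h^2m}}+o(1).$$
Since $h^2m$ is of order $mn^{-2s/D}$, both statements follow. \qed

\begin{prop}\label{p-thin}
If $\mu$ has full rank, $s<D/2$ and $m=o(n^{2s/D})$, then $\delta(\mu[n],\mathcal O_m)\to0$.
\end{prop}

\pf{Proof}
Proposition \ref{p-sim} alone would lose a logarithmic factor. We remove it by thinning its output. We may assume $m\to\infty$ and, after splitting the data in $k$ parts, treat a single label $l$. Write $e_l=\sum_a\beta_av_a$.

Let $\bar p$ be the projection of $p$ for a coarse partition with about $n/\log^2n$ cubes. Then $\|p-\bar p\|_\infty\le\epsilon_n:=C(\log^2n/n)^{s/D}$. Refine this partition into $d\sim c_0n$ cubes $Q$. An integer $M$ that does not depend on $c_0$ is fixed below, and $c_0$ is then taken small enough. From three disjoint parts of the data we obtain, up to an error $o(1)$, the following independent objects.
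\begin{itemize}
\item[-] A pilot $\hat p$ with values in $U$ and $\|\hat p-p\|_\infty\le n^{-c}$. It comes from Step 1 with about $\sqrt n$ cubes, and we condition on it.
\item[-] For each $a$, $M$ Poisson processes with intensity $d\,v_a\cdot p$. They come from subsampling.
\item[-] For each $a$, $M$ Poisson processes with intensity $d\,v_a\cdot\bar p$, and also a Poisson process of {\it candidates} with intensity $2^{M+1}m\,\bar p_l$. They come from Proposition \ref{p-sim} on the coarse partition.
\end{itemize}

Take one process $\mathsf X_a$ of the second kind and one process $\bar{\mathsf X}_a$ of the third kind. For a function $t$ with values in $[0,1]$ and supported in one cube $Q$, put
$$F_a(t)=\exp\Big(d\int t\,v_a\cdot\hat p\Big)\Big[\prod_{y\in\bar{\mathsf X}_a}(1-t(y))-\prod_{y\in\mathsf X_a}(1-t(y))\Big].$$
Then $|F_a(t)|\le e^{c_+}$. For a Poisson process of intensity $f$, such a product has mean $\exp(-\int tf)$. Since $\epsilon_n(n^{-c}+\epsilon_n)=O(n^{-s/D})$,
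$$\E F_a(t)=d\int t\,v_a\cdot(p-\bar p)+O(n^{-s/D}).$$

For $x\in Q$, put $t_x(y)=\phi_Q(x)\cdot\phi_Q(y)/(C_0d)$, where the constant $C_0$ is chosen from (\ref{approx}) so that $|t_x|\le1$. Define
$$F(x)=\frac{C_0}{\hat p_l(x)}\sum_a\beta_a\big(F_a(t_x^+)-F_a(t_x^-)\big).$$
This variable is bounded by a constant that does not depend on $c_0$. We take for $M$ an integer above this bound. The projection of $p_l-\bar p_l$ on the polynomials on $Q$ differs from $p_l-\bar p_l$ by $O(n^{-s/D})$, because $\bar p_l$ is a polynomial there. Therefore
$$\E F(x)=p_l(x)/\bar p_l(x)-1+O(n^{-s/D}).$$

We have $M$ independent copies $F^{(j)}(x)$, and they depend only on the points in the cube of $x$. Keep a candidate $x$ that is alone in its cube with probability $2^{-M}\prod_j(1+F^{(j)}(x)/M)$. Keep each other candidate with probability $2^{-M}$. Given the candidates, these decisions are independent.

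Compare them with the ideal rule, which keeps $x$ with probability $2^{-M}p_l(x)/\bar p_l(x)$ and yields a Poisson process of intensity $2mp_l$. The probabilities differ by $O(n^{-s/D})$ for a candidate that is alone, and by $O(\epsilon_n)$ for the others. They are all bounded away from $0$ and $1$. The mean number of candidates that are not alone is $O(m^2/n)$. So the mean squared Hellinger distance between the two rules is
$$O\big(mn^{-2s/D}+m^2\epsilon_n^2/n\big).$$
This tends to $0$ because $m=o(n^{2s/D})$ and $2s<D$. Keeping $m$ of the remaining points at random gives the required sample. \qed

\begin{thebibliography}{99}

\bibitem{AP11} F. Autin and C. Pouet (2011). Test on the components of mixture densities. {\it Stat. Risk Model.} 28, 389--410.

\bibitem{AP12} F. Autin and C. Pouet (2012). Testing means from sampling populations with undefined labels. arXiv:1205.2679.

\bibitem{AP14} F. Autin and C. Pouet (2014). Minimax rates over Besov spaces in ill-conditioned mixture-models with varying mixing-weights. {\it J. Statist. Plann. Inference} 146.

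\bibitem{AGHSV} B. Axelrod, S. Garg, Y. Han, V. Sharan and G. Valiant (2024). On the statistical complexity of sample amplification. {\it Ann. Statist.} 52.

\bibitem{Bl} D. Blackwell (1953). Equivalent comparisons of experiments. {\it Ann. Math. Statist.} 24, 265--272.

\bibitem{BZ} L. D. Brown and C.-H. Zhang (1998). Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. {\it Ann. Statist.} 26, 279--287.

\bibitem{DM} A. Doronin and R. Maiboroda (2014). Testing hypotheses on moments by observations from a mixture with varying concentrations. {\it Mod. Stoch. Theory Appl.} 1, 195--209.

\bibitem{KO} M. S. Keane and G. L. O'Brien (1994). A Bernoulli factory. {\it ACM Trans. Model. Comput. Simul.} 4, 213--219.

\bibitem{KM} J. K\"orner and K. Marton (1977). Comparison of two noisy channels. In {\it Topics in Information Theory}, North-Holland, 411--423.

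\bibitem{LC} L. Le Cam (1986). {\it Asymptotic Methods in Statistical Decision Theory}. Springer.

\bibitem{LBP} M. Lou, G. Bresler and A. Pananjady (2024). Computationally efficient reductions between some statistical models. arXiv:2402.07717.

\bibitem{MW} Y. Ma and Y. Wang (2012). Efficient distribution estimation for data with unobserved sub-population identifiers. {\it Electron. J. Stat.} 6, 710--737.

\bibitem{MS} R. Maiboroda and O. Sugakova (2016). Adaptive test on means homogeneity by observations from a mixture. {\it Theory Probab. Math. Statist.} 93, 123--135.

\bibitem{MSD} R. Maiboroda, O. Sugakova and A. Doronin (2013). Generalized estimating equations for mixtures with varying concentrations. {\it Canad. J. Statist.} 41, 217--236.

\bibitem{MP} A. Makur and Y. Polyanskiy (2018). Comparison of channels: criteria for domination by a symmetric channel. {\it IEEE Trans. Inform. Theory} 64.

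\bibitem{McL} D. L. McLeish (1974). Dependent central limit theorems and invariance principles. {\it Ann. Probab.} 2, 620--628.

\bibitem{Nu} M. Nussbaum (1996). Asymptotic equivalence of density estimation and Gaussian white noise. {\it Ann. Statist.} 24, 2399--2430.

\bibitem{Re} M. Rei\ss\ (2008). Asymptotic equivalence for nonparametric regression with multivariate and random design. {\it Ann. Statist.} 36, 1957--1982.

\bibitem{RW} B. van Rooyen and R. C. Williamson (2018). A theory of learning with corrupted labels. {\it J. Mach. Learn. Res.} 18.

\bibitem{Su} D. Surgailis (1984). On multiple Poisson stochastic integrals and associated Markov semigroups. {\it Probab. Math. Statist.} 3, 217--239.

\end{thebibliography}

\end{document}
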